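\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,natbib}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand\theassumption{A\arabic{assumption}}
\renewcommand\thelemma{S\arabic{lemma}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}

\title{The price of predictive model updating without a holdout set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A risk score that guides treatment alters the outcomes on which it would be retrained. Haidar-Wehbe et al.\ propose updating on a holdout set of patients who receive no score, and argue that often nothing else can compete. We ask how large a population is needed to do equally well with no holdout set, allowing arbitrary adaptive experiments with the scores. We use their assumption that the cost of a score lies between $k_l$ and $k_u$ times its mean squared error. For a linear model with $d$ parameters, we prove that giving up the holdout set multiplies the required population by
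\[
\left(\frac{k_l+k_u}{2\sqrt{k_lk_u}}\right)^{d},
\]
up to polynomial factors, in the minimax sense. For Lipschitz risks in $q$ covariates and $N$ patients, the minimax cost per patient without a holdout set has order $(\log N)^{-2/q}$, whereas with one it falls polynomially. The strategy attaining the exact base rests on a new separation theorem for finite point sets.
\end{abstract}

\section{Introduction}

A clinical risk score estimates the probability $f(x)$ of an adverse event, under usual care, for a patient with covariates $x$. This probability drifts, so the score needs updating. Once a score $\rho$ is in use, however, clinicians act on it, and events occur with a different probability $g(x,\rho)$. Refitting to these events estimates the wrong function \citep{liley21}.

\citet{hw22} remedy this by withholding the score from some patients and refitting to them alone. Those patients lose the benefit of the score, so the case for the remedy depends on how poor the alternatives are. The authors show that two alternatives fail, namely not updating and na\"{i}ve refitting. They go on to argue that essentially every strategy without a holdout set must fail, because $f$ is not identified by $g(\cdot,\rho)$ for a single $\rho$.

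That argument leaves an opening. Their assumptions say that accurate scores prevent more events than inaccurate ones. An analyst could therefore give everyone a good score, vary it slightly between patients, and move towards the versions that do best. \emph{How many more patients does such an analyst need?}

We answer this under the relaxed usefulness assumption in Section~3.1 of \citet{hw22}, with unit exponents: the cost of a score is between $k_l$ and $k_u$ times its mean squared error. Their simulation is of this type, and in their asymptotic results the gap between $k_l$ and $k_u$ affects only constants. For our question it is decisive. Put
\begin{equation}\label{eq:gamma}
\Gamma=\frac{k_l+k_u}{2\sqrt{k_lk_u}},\qquad \eta=\frac{k_u-k_l}{k_u+k_l},\qquad\text{so that}\quad 1-\eta^2=\Gamma^{-2}.
\end{equation}
Vanishing cost turns out to be attainable without a holdout set. With $d$ parameters it takes a population about $\Gamma^d$ times as large, and no strategy achieves a smaller base.

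We set out the problem in Section~\ref{sec:problem} and state the main results in Section~\ref{sec:value}. Section~\ref{sec:without} gives the strategy and the geometry behind it, and Section~\ref{sec:aspre} returns to our example. Proofs are in the Supplement.

\subsection{Motivating example}

The running example of \citet{hw22} is the ASPRE score for pre-eclampsia, which guides the prescription of aspirin. They recommend holding out around 12{,}000 pregnancies in each five-year cycle. An ethics committee might ask for a different design, in which every pregnancy is scored and slightly different versions of the score are compared in randomised trials.

If cost were exactly proportional to squared error, comparing two versions would estimate one coordinate of the true risk, and $d$ comparisons would locate it. Suppose instead that cost is only roughly proportional, for example because clinicians respond less well to an unfamiliar score. A comparison may then say nothing unless the change being tested is well aligned with the actual drift. In high dimension such a change is hard to guess.

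\subsection{Review of related work}

Perturbing deployed predictions in order to learn their effect was proposed by \citet{wager14}. Optimising a model for the outcomes it induces is the subject of performative prediction \citep{perdomo20,jagadeesan22}. Without a holdout set, our problem is a bandit problem with a moving optimum. For convex costs, regret is polynomial in the dimension \citep{liu25bco}. For a fixed cost lying between two quadratics, the methods of \citet{bubeck11} give nearly square-root regret, with constants exponential in the dimension. \citet{liu25gam} study a related multiplicative error for linear rewards.

\citet{singer15} and \citet{risteski16} show that small errors in function values can make convex optimisation require superpolynomially many queries. Our lower bound uses their device of an oracle that ignores the hidden optimum at typical queries, together with the usual division of time into independent blocks \citep{besbes15}. The main difficulty for us is to match the resulting base from above.

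The closest algorithms locate a point from imprecise distance information. \citet{lim11} compare two well-separated groups of candidates, and need $O((14d)^d\log n)$ queries for $n$ candidates under a probabilistic response model. \citet{kazemi18} use comparisons that are guaranteed to be answered only when two distances differ by a fixed ratio. Their bounds are polynomial in a doubling constant, and we adopt their elimination step. For multiplicatively approximate distances, \citet{moran25} describe a grid-refinement search, and \citet{cabello24} give upper and lower bounds on search length that are exponential in $d$ with different bases. To our knowledge, the exact base of the query complexity was not known even for a fixed target without sampling noise. Corollary~\ref{cor:query} supplies it. Our geometric tool is related to well-separated pairs \citep{callahan95}.

\subsection{Legal and ethical considerations}

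\citet{chislett24} discuss the ethics of withholding scores, in which the necessity of doing so plays a central part. Our results quantify that necessity. They also bear on regimes in which every version of a score needs separate approval: Theorem~\ref{thm:strata} shows that an analyst without a holdout set can need exponentially many versions, however many patients are available.

\section{Problem description}\label{sec:problem}

\subsection{General setup}

Patients $i=1,\dots,N$ arrive at equally spaced times over one unit of time, with $N\ge5$. Their covariates $X_i$ are independent with law $\mu$ on $\mathscr X$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$. A \emph{score} is a measurable function $\rho:\mathscr X\to[0,1]$.

A \emph{system} is a sequence of functions $(f_i,g_i)$. The binary outcome $Y_i$ has conditional mean $f_i(X_i)$ if patient $i$ is held out, and $g_i(X_i,\rho)$ if the score $\rho$ is used. As in \citet{hw22}, $g_i(x,\rho)$ may depend on the whole function $\rho$. The cost of a score is the excess event rate over that of a perfect score:
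\[
c_i(\rho)=\int\{g_i(x,\rho)-g_i(x,f_i)\}\dd\mu(x).
\]

A \emph{strategy with holdout rate $\pi$} chooses a score $\rho_i$ and a probability $\pi_i\le\pi$ before patient $i$ arrives. It may use randomisation and all earlier covariates, assignments and outcomes. The patient is held out with probability $\pi_i$ and otherwise receives $\rho_i$. A strategy with $\pi=0$ is \emph{holdout-free}.

\section{The value of a holdout set}\label{sec:value}

We make three assumptions.

\begin{assumption}[Model and drift]\label{a:drift}
Each $f_i$ belongs to a class $\F$ and takes values in $[1/4,3/4]$, and $\|f_i-f_{i-1}\|_\infty\le1/N$.
\end{assumption}

\begin{assumption}[Cost of holding out]\label{a:k1}
For all $i$, $\int\{f_i(x)-g_i(x,f_i)\}\dd\mu(x)=k_1$, where $0<k_1\le1/4$.
\end{assumption}

\begin{assumption}[Approximate usefulness]\label{a:use}
For constants $0<k_l<k_u\le1/4$, all $i$ and all scores $\rho$,
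\[
k_l\|\rho-f_i\|^2\le c_i(\rho)\le k_u\|\rho-f_i\|^2 .
\]
\end{assumption}

The numerical bounds keep probabilities away from $0$ and $1$. The analyst knows $N$, $\mu$, $\F$, the constants and the initial risk $f_0$. The minimax cost per patient is
\[
\Cost(N,\pi)=\inf\ \sup\ \frac1N\sum_{i=1}^N\E\{\pi_ik_1+(1-\pi_i)c_i(\rho_i)\},
\]
where the infimum is over strategies with holdout rate $\pi$ and the supremum is over systems satisfying \ref{a:drift}--\ref{a:use}.

We call $\F$ a \emph{linear model} if it is a vector space of dimension $d\ge2$ that contains the constants and has $K=\sup_{u\in\F\setminus\{0\}}\|u\|_\infty/\|u\|<\infty$. For $d$ equally likely strata, or linear regression on $d-1$ independent balanced binary covariates, $K=\sqrt d$.

\begin{theorem}\label{thm:main}
There is a constant $C$, depending only on $k_1,k_l,k_u$, such that the following holds for every linear model. Let $0<\varepsilon\le1/(CK^2)$ and $0\le\pi\le\varepsilon$, and put
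\[
N_\star=\frac{\varepsilon^{-3/2}}{\pi+\varepsilon\,\Gamma^{-d}} .
\]
\begin{enumerate}
\item[(a)] If $N\le N_\star/(CK)$, then $\Cost(N,\pi)>\varepsilon$.
\item[(b)] If $N\ge Cd^{12}\log(2K)\,N_\star$, then $\Cost(N,\pi)\le\varepsilon$.
\end{enumerate}
\end{theorem}

The range $\pi\le\varepsilon$ is the relevant one, since holding out a fraction $\pi$ itself costs $k_1\pi$. At $\pi=\varepsilon$ we have $N_\star\asymp\varepsilon^{-5/2}$, and at $\pi=0$ we have $N_\star=\Gamma^d\varepsilon^{-5/2}$. Up to the polynomial factors, one held-out patient is as informative as $\Gamma^d/\varepsilon$ scored patients, and nothing further is gained by combining the two sources. The powers of $\varepsilon$ come from a routine balance of bias and variance. The substance of the theorem is the term $\Gamma^{-d}$.

In Theorem~\ref{thm:main} the target cost shrinks with $K$. The next result shows that the same threshold appears at a cost level that does not depend on $d$.

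\begin{theorem}\label{thm:strata}
Let $\mu$ be uniform on $d$ strata, let $\F$ contain all functions, and fix $1<\Gamma_0<\Gamma<\Gamma_1$.
\begin{enumerate}
\item[(a)] There is an $\varepsilon_0>0$ such that, for all large $d$ and every $N$, any holdout-free strategy that uses at most $\Gamma_0^d$ distinct scores has worst-case cost at least $\varepsilon_0$. In particular $\Cost(N,0)\ge\varepsilon_0$ whenever $N\le\Gamma_0^d$.
\item[(b)] As $d\to\infty$, $\Cost(N,0)\to0$ uniformly over $N\ge\Gamma_1^d$.
\end{enumerate}
\end{theorem}

With a holdout set, any cost $\varepsilon\le1$ is attained in this model with $4d\varepsilon^{-5/2}$ patients and $O(\varepsilon^{-1/2})$ distinct scores (Lemma~\ref{lem:holdout}). For a nonparametric class, the difference appears in the rate in $N$.

\begin{theorem}\label{thm:lip}
Let $\mu$ be uniform on $[0,1]^q$ and let $\F$ be the class of $1$-Lipschitz functions. As $N\to\infty$,
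\[
\Cost(N,0)=\Theta\big((\log N)^{-2/q}\big),\qquad\text{whereas}\qquad \Cost(N,1)=O\big(N^{-2/(5+q)}\big).
\]
\end{theorem}

Thus the linear growth of total cost that \citet{hw22} expect of every holdout-free strategy can be avoided, but for Lipschitz risks only by a power of $\log N$.

The lower bounds come from one family of systems. In it, cost is proportional to $\|\rho-f_0\|^2+\|f_i-f_0\|^2$ wherever Assumption~\ref{a:use} permits. Outcomes then worsen with drift and with departure from the familiar score, but do not reveal the direction of the drift. The assumption permits this whenever the correlation between $\rho-f_0$ and $f_i-f_0$ is at most $\eta$ in absolute value. A larger correlation has probability about $(1-\eta^2)^{d/2}=\Gamma^{-d}$.

\subsection{Robustness}\label{sec:robust}

The lower bounds persist when the class of systems is enlarged. They therefore hold if $\mu$ may drift, if $f_0$ is unknown, or if Assumption~\ref{a:use} is replaced by the general condition $k_l\xi^{b_l}\le c_i\le k_u\xi^{b_u}$ of \citet{hw22}, where $\xi=\|\rho-f_i\|^2$ and $0<b_u\le1\le b_l$. We prove matching upper bounds only under \ref{a:drift}--\ref{a:use}.

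The results concern the worst case. In our hard systems, $g_i(x,\rho)$ depends on more than the value $\rho(x)$, and cost need not be convex in $\rho$ or a function of $\xi$ alone. The lower bounds do not apply to an analyst who can justify one of these further restrictions. The holdout-free upper bounds count patients, and the strategies behind them are not computationally efficient.

\section{Updating without a holdout set}\label{sec:without}

Let $\F$ be a linear model, which we identify with Euclidean $\mathbb R^d$. We write $B(z,R)$ for a closed ball. The analyst keeps a finite set of candidates for the current risk and discards some of them after each randomised comparison.

\subsection{Comparison of two scores}

Given $z_1,z_2\in\F$, put $o=(z_1+z_2)/2$, $h=(z_1-z_2)/2$, $\rho^{(1)}=o+\eta h$ and $\rho^{(2)}=o-\eta h$. Expanding the squares and using \eqref{eq:gamma} gives, for every $f$,
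\begin{equation}\label{eq:identity}
k_l\|\rho^{(2)}-f\|^2-k_u\|\rho^{(1)}-f\|^2=(k_u-k_l)\left(\frac{\|h\|^2}{\Gamma^2}-\|f-z_1\|^2\right).
\end{equation}
So $\rho^{(1)}$ has the lower cost whenever the true risk is strictly within $\|h\|/\Gamma$ of $z_1$. The symmetric statement holds for $\rho^{(2)}$ and $z_2$.

To \emph{compare} $z_1$ and $z_2$ on $n$ patients, we give each patient $\rho^{(1)}$ or $\rho^{(2)}$ by a fair coin toss, clipping scores to $[0,1]$. The \emph{loser} is the point whose arm has more events, with ties broken arbitrarily. Whichever point loses, a ball around it can be discarded.

\subsection{Existence of an informative comparison}

To make progress we need two equal balls, with centres slightly more than $2\Gamma$ radii apart, that both contain many candidates. For candidates spread evenly over a sphere, the best attainable fraction is about $\Gamma^{-d}$. After some comparisons, however, the surviving set can be very irregular. The next theorem says that no set is much worse than the sphere.

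\begin{theorem}\label{thm:balls}
Let $A\subset\mathbb R^d$ be a finite set of at least two points, whose largest and smallest interpoint distances have ratio at most $\Phi$. For $\gamma\ge1$ put
\[
\Lambda(\gamma,\Phi)=2e\,\gamma^d\,\big\{1+d\log\big(2(d+1)\Phi\big)\big\}.
\]
Then there are $R>0$ and $z_1,z_2\in\mathbb R^d$ with $\|z_1-z_2\|=2\gamma R$ such that $B(z_1,R)$ and $B(z_2,R)$ each contain at least $|A|/\Lambda(\gamma,\Phi)$ points of $A$.
\end{theorem}

\subsection{Estimation by elimination}

Fix
\[
\gamma=\Gamma(1+1/d),\qquad \Lambda=\Lambda(\gamma,384\Gamma d),\qquad Q=1+\lceil\Lambda d\log(576\Gamma d)\rceil .
\]
Since $\gamma^d\le e\Gamma^d$, we have $Q=O(\Gamma^dd^2\log^2d)$. Algorithm~\ref{alg} uses at most $Q$ comparisons to reduce the radius of uncertainty by a factor of eight. Clusters too small to resolve are set aside and compared at the end.

\begin{algorithm}[h]
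\caption{Elimination, from centre $b$, radius $r$ and error probability $\delta$}\label{alg}
\begin{algorithmic}[1]
\State $R_0\gets r/(48\Gamma)$, \ $w\gets R_0/(4d)$, \ $\Delta\gets(k_u-k_l)R_0^2/d$, \ $n\gets\lceil8\Delta^{-2}\log(Q/\delta)\rceil$
\State $A\gets$ a maximal subset of $B(b,r)$ with all distances at least $w$; \ $S\gets\emptyset$
\While{$A\neq\emptyset$}
\If{some ball $B(z,R_0)$ contains at least $|A|/\Lambda$ points of $A$}
\State add $z$ to $S$ and remove those points from $A$
\Else
\State take $z_1,z_2,R$ from Theorem~\ref{thm:balls} and compare $z_1,z_2$ on $n$ patients
\State remove from $A$ all points within $R$ of the loser
\EndIf
\EndWhile
\While{$S$ has two points at distance at least $2\gamma R_0$}
\State compare them on $n$ patients and remove the loser from $S$
\EndWhile
\State \Return any point of $S$
\end{algorithmic}
\end{algorithm}

The strategy of Theorem~\ref{thm:main} runs this algorithm at decreasing radii at the start of each epoch. Without drift or sampling noise, the same arguments give the following.

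\begin{corollary}\label{cor:query}
Fix $\lambda>1$ and let $\Gamma=(\lambda+\lambda^{-1})/2$. Suppose that $f$ is an unknown point in the unit ball of $\mathbb R^d$, $d\ge2$, and that a query $x\in\mathbb R^d$ returns an arbitrary number between $\|x-f\|$ and $\lambda\|x-f\|$. A deterministic algorithm locates $f$ to within $1/8$ using $O_\lambda(\Gamma^dd^2\log^2d)$ queries. Any randomised algorithm that does so with probability at least $3/4$ needs at least $\Gamma^{d-1}/4$ queries.
\end{corollary}

\section{Application to ASPRE}\label{sec:aspre}

The ASPRE-like simulation of \citet{hw22} has 22 visible covariates, and they report $k_l=0.038$ and $k_u=0.22$. These constants give $\Gamma\approx1.41$, so the factor $\Gamma^d$ roughly doubles with every two parameters. The table shows its size for three values of $k_u/k_l$.

\begin{center}
\begin{tabular}{cccccc}
\hline
$k_u/k_l$ & $\Gamma$ & $d=10$ & $d=23$ & $d=50$ & $d=100$\\
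\hline
2 & 1.06 & 1.8 & 3.9 & 19 & 360\\
$0.22/0.038$ & 1.41 & 31 & $2.7\times10^3$ & $3\times10^7$ & $9\times10^{14}$\\
10 & 1.74 & 250 & $3.4\times10^5$ & $1\times10^{12}$ & $1\times10^{24}$\\
\hline
\end{tabular}
\end{center}

These figures are not a sample size calculation. The simulation uses a logistic model, pre-eclampsia is rarer than Assumption~\ref{a:drift} allows, and our polynomial factors are large at these dimensions. They do indicate what the committee in our example should ask: how many parameters can drift, and how tightly is the benefit of the score tied to its accuracy?

\section{Concluding remarks}

A holdout set reveals the error of a score stratum by stratum. The outcomes of scored patients are only guaranteed to reveal the total error, and only to within a constant factor. We have shown that this difference is worth a factor of $\Gamma^d$ in population size, up to polynomial terms. This gives a quantitative form to the claim of \citet{hw22} that holdout sets can have no competitive alternative.

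We have not optimised the polynomial factors. We also leave open the exact rates when $b_u<b_l$, and whether the base $\Gamma$ can be attained in time $\Gamma^{d+o(d)}$.

\clearpage
\begin{center}{\Large Supplementary materials}\end{center}
\setcounter{section}{0}
\renewcommand\thesection{S\arabic{section}}

\section{General notation}

The letter $C$ denotes a positive constant that may change between occurrences. It depends only on $k_1,k_l,k_u$, and also on $q$ in the proof of Theorem~\ref{thm:lip}. All costs lie in $[0,1]$, and clipping a score to $[0,1]$ cannot increase its distance from $f_i$. If the last epoch of a strategy is incomplete, we bound its cost by freezing the system and completing the epoch. This at most doubles the number of patients.

\section{Proof of Theorem~\ref{thm:balls}}

\begin{proof}
Let $D$ and $w$ be the largest and smallest interpoint distances. Write $\Lambda=\Lambda(\gamma,\Phi)$ and $k=\lceil|A|/\Lambda\rceil$. If $k=1$, any two points of $A$ serve as $z_1,z_2$. Suppose that $k\ge2$ and that the conclusion fails.

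Let $a(x)$ be the distance from $x\in\mathbb R^d$ to its $k$th nearest point of $A$. The function $a$ is $1$-Lipschitz, and $a\ge w/2$. For every $R$, the compact set $\{a\le R\}$ has diameter at most $2\gamma R$. Otherwise two of its points would be at distance $2\gamma R'$ with $R'>R$, and they would satisfy the conclusion with radius $R'$.

Normalise volume so that the unit ball has volume one. The isodiametric inequality states that a compact set has volume at most that of a ball with the same diameter \citep[Section~2.2]{evans92}. Hence
\[
\mathrm{vol}\{a\le R\}\le(\gamma R)^d\qquad\text{for all }R>0.
\]
Put $R_1=(d+1)D$, and let $\nu$ be the measure with density $a(x)^{-d}$ on $E=\{a\le R_1\}$. On $E$ we have $a^{-d}=R_1^{-d}+\int_a^{R_1}d\,R^{-d-1}\dd R$, so
\begin{equation}\label{eq:total}
\nu(E)=\frac{\mathrm{vol}(E)}{R_1^d}+\int_{w/2}^{R_1}\frac{d\cdot\mathrm{vol}\{a\le R\}}{R^{d+1}}\dd R\le\gamma^d\Big(1+d\log\frac{2R_1}{w}\Big)\le\frac{\Lambda}{2e}.
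\end{equation}

For $y\in A$, let $U_y=\{x\in E:\|x-y\|<a(x)\}$. We claim that $\nu(U_y)\ge1/(2e)$. Fix a unit vector $u$. The function $s\mapsto s-a(y+su)$ is continuous and is negative at $0$. Let $s_*$ be its first zero in $(0,dD]$, or $dD$ if there is none. Since $a(y+su)\le s+D$, the point $y+su$ lies in $U_y$ for $0\le s<s_*$. In both cases $a(y+s_*u)\le(1+1/d)s_*$. The Lipschitz property then gives, for $0<t<1$,
\[
a(y+ts_*u)\le(1+1/d)s_*+(1-t)s_*\le(1+1/d)(2-t)s_*\le(1+1/d)\,s_*/t .
\]
Therefore
\[
\int_0^{s_*}\frac{d\,s^{d-1}}{a(y+su)^d}\dd s\ge\frac1e\int_0^1d\,t^{2d-1}\dd t=\frac1{2e}.
\]
Averaging over $u$ proves the claim, by the polar coordinate formula.

Each $x$ belongs to at most $k-1$ of the sets $U_y$. With \eqref{eq:total} this gives
\[
\frac{|A|}{2e}\le\sum_{y\in A}\nu(U_y)\le(k-1)\,\nu(E)<\frac{|A|}{\Lambda}\cdot\frac{\Lambda}{2e},
\]
a contradiction.
\end{proof}

\section{Upper bounds on cost}

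\subsection{Analysis of Algorithm~\ref{alg}}

\begin{lemma}\label{lem:step}
Let $b\in\F$, $0<r\le1/(12Kd)$ and $0<\delta\le1/2$. Algorithm~\ref{alg} makes at most $Q$ comparisons and uses at most $CQd^2r^{-4}\log(Q/\delta)$ patients. Before clipping, its scores lie in $B(b,(d+1)r)$. Its output $b'$ lies in $B(b,2r)$.

Suppose in addition that some fixed $f\in B(b,r)$ satisfies $\|f_i-f\|\le w=r/(192\Gamma d)$ for every patient the algorithm may use. Then $\|b'-f\|\le r/8$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Interpoint distances in $A$ lie in $[w,2r]$, so Theorem~\ref{thm:balls} applies with $\Phi=384\Gamma d$. When it is invoked we have $|A|\ge2$ and $R>R_0$, since otherwise the first branch would have been taken. The two balls are disjoint because $\gamma>1$, so a comparison never empties $A$. Hence $S$ is nonempty at the end.

By a volume comparison, $A$ starts with at most $(3r/w)^d=(576\Gamma d)^d$ points. Each pass through the first loop removes at least a fraction $1/\Lambda$ of them, so there are at most $Q$ passes. Each pass either makes a comparison or adds a point to $S$, and each later comparison removes a point from $S$. There are thus at most $Q$ comparisons, and the bound on patients follows from the choice of $n$.

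In a comparison of the first loop, both balls meet $B(b,r)$. Thus $2\gamma R\le2R+2r$, which gives $R\le dr$ and $z_1,z_2\in B(b,(d+1)r)$. Points of $S$ lie within $r+R_0\le2r$ of $b$. Every score lies on the segment between the points being compared. This proves the first paragraph of the lemma.

Now suppose that $f$ exists. Every score is within $(d+3)r\le3dr$ of $f_i$ in norm, and hence within $3Kdr\le1/4$ uniformly. So no clipping occurs. By maximality, the initial set $A$ has a point $a^*$ within $w$ of $f$.

For any comparison, in either loop, $R=\|z_1-z_2\|/(2\gamma)$ is at least $R_0$. Call the comparison \emph{wrong} if $a^*$ is within $R$ of the loser. The point $a^*$ lies in at most one of the two balls; suppose it lies in $B(z_1,R)$. Then
\[
\|f_i-z_1\|\le R+2w\le\Big(1+\frac1{2d}\Big)R,\qquad \frac{\|h\|}{\Gamma}=\Big(1+\frac1d\Big)R .
\]
Assumption~\ref{a:use} and \eqref{eq:identity} give $c_i(\rho^{(2)})-c_i(\rho^{(1)})\ge(k_u-k_l)R^2/d\ge\Delta$.

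Let $Z_i=Y_i$ if patient $i$ receives $\rho^{(2)}$, and $Z_i=-Y_i$ otherwise. Given the history before the comparison, the $Z_i$ are independent, lie in $[-1,1]$, and have means $\{c_i(\rho^{(2)})-c_i(\rho^{(1)})\}/2\ge\Delta/2$. By Hoeffding's inequality, $z_1$ loses with probability at most $\exp(-n\Delta^2/8)\le\delta/Q$.

So with probability at least $1-\delta$ no comparison is wrong. In that event $a^*$ leaves $A$ only when some $z^*$ within $R_0$ of it enters $S$, and this $z^*$ never loses. The output is within $2\gamma R_0$ of $z^*$, and
\[
\|b'-f\|\le2\gamma R_0+R_0+w\le6\Gamma R_0=r/8.\qedhere
\]
\end{proof}

\subsection{Tracking the drift}

\begin{lemma}\label{lem:track}
In a linear model, if $0<\varepsilon\le K^{-2}$ and $N\ge Cd^{12}\log(2K)\,\Gamma^d\varepsilon^{-5/2}$, then $\Cost(N,0)\le\varepsilon$.
\end{lemma}

\begin{proof}
Let $r_j=8^{-j}/(12Kd)$, and fix an integer $J\ge0$, to be chosen below. Put
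\[
\delta_j=\tfrac12(r_0r_J/r_j)^3,\qquad w_J=r_J/(192\Gamma d),
\]
and divide the patients into epochs of $n_e=\lfloor Nw_J\rfloor$. In each epoch, let $b_0$ be the final estimate of the previous epoch, or $f_0$ in the first. For $j=0,\dots,J$, obtain $b_{j+1}$ by running Algorithm~\ref{alg} on $(b_j,r_j,\delta_j)$. Use $b_{J+1}$, clipped, for the rest of the epoch.

We have $\log(Q/\delta_j)\le C(J-j+1)\,d\log(2K)$. By Lemma~\ref{lem:step}, run $j$ uses at most
\[
m_j=(J-j+1)\,8^{-4(J-j)}m\quad\text{patients, where}\quad m=CQd^3\log(2K)\,r_J^{-4}.
\]
Thus $\sum_jm_j\le2m$ and $\sum_jm_jr_j^2\le2mr_J^2$. Assume for now that $n_e\ge2m$, so that the runs fit into an epoch.

Let $f$ be the risk function of the last patient before the epoch, or $f_0$ for the first epoch. Throughout the epoch $\|f_i-f\|\le w_J$, which meets the drift condition of Lemma~\ref{lem:step} for every run. Call the epoch \emph{good} if $\|b_0-f\|\le r_0$, and condition on a history for which it is good.

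Say that run $j$ \emph{fails} if $\|b_{j+1}-f\|>r_{j+1}$. The first failure occurs at run $j$ with probability at most $\delta_j$. In that case every later centre is within $r_j+2\sum_{l\ge j}r_l\le4r_j$ of $f$. Hence, for $0\le l\le J+1$,
\[
\E\|b_l-f\|^2\le r_l^2+16\sum_{j=0}^J\delta_jr_j^2\le r_l^2+10r_J^2 .
\]
A patient in run $j$ therefore has expected cost at most $Cd^2r_j^2$, and a patient after the runs has expected cost at most $Cr_J^2$. Summing, the expected total cost of a good epoch is at most $Cn_ed^2r_J^2$.

Unless run $0$ fails, $\|b_{J+1}-f\|\le4r_1=r_0/2$. Since $w_J\le r_0/2$, the next epoch is then good as well. There are at most $4/w_J$ epochs, so the probability that any is not good is at most $4\delta_0/w_J\le Cdr_J^2$. The cost per patient is thus at most $C_1d^2r_J^2$, where $C_1$ does not depend on $J$.

Choose the least $J\ge0$ for which $C_1d^2r_J^2\le\varepsilon$. Then $r_J\ge\sqrt\varepsilon/(Cd)$. This follows from minimality if $J\ge1$, and from $\varepsilon\le K^{-2}$ if $J=0$. Finally, $n_e\ge2m$ holds once $N\ge CQd^4\log(2K)\,r_J^{-5}$. Since $Q\le C\Gamma^dd^3$, this follows from the hypothesis on $N$.
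\end{proof}

\subsection{The holdout benchmark}

The following is a standard bias--variance calculation.

\begin{lemma}\label{lem:holdout}
Let $0<\pi\le\varepsilon\le1$, and suppose that every $f_i$ is within $\sqrt\varepsilon$ of a known $d$-dimensional subspace of $L^2(\mu)$. If $N\ge4d/(\pi\varepsilon^{3/2})$, then $\Cost(N,\pi)\le\varepsilon$, and $O(\varepsilon^{-1/2})$ distinct scores suffice.
\end{lemma}

\begin{proof}
Let $\phi_1,\dots,\phi_d$ be an orthonormal basis of the subspace. Use epochs of $n=\lfloor N\sqrt\varepsilon/2\rfloor\ge d/(\pi\varepsilon)$ patients, and hold out each patient with probability $\pi$. In the first epoch use $f_0$. Afterwards use the clipped version of
\[
\hat f=\sum_{j=1}^d\Big\{\frac1{\pi n}\sum_{i\in H}Y_i\phi_j(X_i)\Big\}\phi_j,
\]
where $H$ is the holdout set of the previous epoch. The total variance of $\hat f$ is at most $d/(\pi n)\le\varepsilon$. Its mean is the projection of that epoch's average risk, so by Pythagoras its squared bias is at most $(2n/N)^2+\varepsilon\le2\varepsilon$. Each patient has expected cost at most $k_1\pi+3k_u\varepsilon\le\varepsilon$.
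\end{proof}

\section{A lower bound on cost}

\begin{lemma}\label{lem:lower}
Let $V$ be a random function with the same law as $-V$, such that $\int V\dd\mu=0$, $\|V\|=1$ and $\|V\|_\infty\le L$. Suppose that, for some $p\le1$,
\[
P\big(|\langle V,u\rangle|>\eta\|u\|\big)\le p\qquad\text{for all }u\in L^2(\mu).
\]
Let $0<r\le\min\{1/(8L),\eta^2/75\}$, and suppose that $\frac12+sV\in\F$ for $0\le s\le r$. Put $\kappa=\min(k_1,k_l)/24$. A strategy has worst-case cost at least $\kappa r^2$ in each of the following cases:
\begin{enumerate}
\item[(i)] its holdout rate $\pi$ satisfies $LNr^3(\pi+pr^2)\le\eta^4/2600$;
\item[(ii)] it is holdout-free and uses at most $1/(4p)$ distinct scores.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{The systems.} Let $m=\lceil LrN\rceil$, so that $3m\le3N/8+3\le N$. Divide the patients into $\lfloor N/(3m)\rfloor$ blocks of $3m$, with a remainder. Within each block, let $s_i$ rise from $0$ to $r$ in $m$ equal steps, stay at $r$ for $m$ patients, and return to $0$ in $m$ equal steps. Set $s_i=0$ for $i=0$ and on the remainder. Draw an independent copy of $V$ for each block, and put $f_i=\frac12+s_iV$. Assumption~\ref{a:drift} holds because $Lr\le1/8$ and $Lr/m\le1/N$.

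For a score $\rho$, write
\[
u=\rho-\tfrac12,\qquad \sigma=\|u\|^2+s_i^2,\qquad \xi=\|\rho-f_i\|^2=\sigma-2s_i\langle u,V\rangle .
\]
Let $\bar k=(1+\eta)k_l=(1-\eta)k_u$ and $c_i^0(\rho)=\bar k\sigma$. Define $c_i(\rho)$ to be the point of $[k_l\xi,k_u\xi]$ nearest to $c^0_i(\rho)$, and set
\[
g_i(x,\rho)=\tfrac12-k_1+c_i(\rho)\in[1/4,3/4].
\]
Since $c_i(f_i)=0$ and $\int f_i\dd\mu=\frac12$, this system has cost function $c_i$ and satisfies Assumptions~\ref{a:k1} and~\ref{a:use}.

We have $c_i(\rho)=c_i^0(\rho)$ exactly when $(1-\eta)\sigma\le\xi\le(1+\eta)\sigma$, that is, when $2s_i|\langle u,V\rangle|\le\eta\sigma$. Using $\sigma\ge2s_i\|u\|$ and $\sigma\ge\|u\|^2$, we find that
\begin{equation}\label{eq:hidden}
c_i(\rho)\ne c_i^0(\rho)\quad\Longrightarrow\quad|\langle u,V\rangle|>\eta\|u\|\ \text{ and }\ \|u\|<2r/\eta .
\end{equation}
Both costs lie in $[0,2k_u\sigma]$, because $\xi\le2\sigma$. When they differ, $\sigma\le5r^2/\eta^2$, so they differ by at most $3r^2/\eta^2$.

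\textbf{A reference law.} Fix a block. Let $P$ be the joint law of its function $V$ and the history up to the end of the block. Define $P^0$ in the same way, except that within the block held-out patients have event probability $\frac12$ and scored patients have event probability $\frac12-k_1+c_i^0(\rho_i)$. Under $P^0$, the history is independent of $V$. We claim that $P$ and $P^0$ are within $1/4$ in total variation.

In case (i), we use $\mathrm{KL}(\mathrm{Bern}(a)\,\|\,\mathrm{Bern}(b))\le(a-b)^2/\{b(1-b)\}\le6(a-b)^2$ for $b\in[1/4,3/4]$. The chain rule, \eqref{eq:hidden} and independence under $P^0$ give
\[
\mathrm{KL}(P^0\,\|\,P)\le3m\cdot6\Big(\pi r^2+\frac{9pr^4}{\eta^4}\Big)\le\frac{162}{\eta^4}\big\{LNr^3(\pi+pr^2)+2r^2\big\}\le\frac18 .
\]
Pinsker's inequality proves the claim.

In case (ii), by \eqref{eq:hidden} the two laws can be coupled to agree until a score with $|\langle u,V\rangle|>\eta\|u\|$ is used. Under $P^0$ the scores are independent of $V$. A union bound over the distinct scores shows that this happens with probability at most $1/4$.

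\textbf{The cost.} Let $i$ be in the middle third of the block. By symmetry, the event $\langle\rho_i-\frac12,V\rangle\le0$ has probability at least $1/2$ under $P^0$, and hence at least $1/4$ under $P$. On this event $\xi\ge r^2$, so the patient costs at least $\min(k_1,k_l)r^2$, whether held out or not. The middle thirds contain at least $N/6$ patients. The cost per patient, averaged over the random system, is therefore at least $\kappa r^2$.
\end{proof}

We will also use a bound on spherical caps. If $V$ is uniform on the unit sphere of an $n$-dimensional subspace, then for every $u$,
\begin{equation}\label{eq:cap}
P\big(|\langle V,u\rangle|>\eta\|u\|\big)\le(1-\eta^2)^{(n-1)/2}=\Gamma^{1-n}.
\end{equation}
This is trivial for $n=1$. For $n\ge2$, projection reduces it to the case of a unit vector $u$ in the subspace. Then $1-\langle V,u\rangle^2$ has the $\mathrm{Beta}(\frac{n-1}2,\frac12)$ law. This has an increasing density ratio with respect to $\mathrm{Beta}(\frac{n-1}2,1)$, so its distribution function is at most $x^{(n-1)/2}$.

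\section{Proofs of Theorems~\ref{thm:main}, \ref{thm:strata} and~\ref{thm:lip} and Corollary~\ref{cor:query}}

\subsection{Theorem~\ref{thm:main}}

\begin{proof}
(a) Let $V$ be uniform on the unit sphere of the mean-zero functions in $\F$, a space of dimension $d-1$. By \eqref{eq:cap} we may take $L=K$ and $p=\Gamma^{2-d}$ in Lemma~\ref{lem:lower}. Put $r^2=2\varepsilon/\kappa$. Since $K\ge1$, this $r$ is admissible if the constant in the theorem is large enough. Moreover $KNr^3(\pi+pr^2)$ is at most a constant times $KN/N_\star$, so case (i) applies. Hence $\Cost(N,\pi)\ge2\varepsilon$.

(b) If $\pi\ge\varepsilon\Gamma^{-d}$, then $N_\star\ge1/(2\pi\varepsilon^{3/2})$ and Lemma~\ref{lem:holdout} applies. Otherwise $N_\star\ge\Gamma^d\varepsilon^{-5/2}/2$ and Lemma~\ref{lem:track} applies.
\end{proof}

\subsection{Theorem~\ref{thm:strata}}

\begin{proof}
(a) Let $G=(G_1,\dots,G_d)$ be standard normal, with average $\bar G$. Then $W=(G-\bar G)/\|G-\bar G\|$ is uniform on the unit sphere of mean-zero functions; here $\|\cdot\|$ is the root mean square. Choose $t\ge2$ such that $\theta=P(|G_1|\le t)$ satisfies $\theta\Gamma>\Gamma_0$.

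Given that every $|G_j|\le t$, the $G_j$ are independent and identically distributed with variance above $1/2$. By the law of large numbers, $\|G-\bar G\|\ge1/2$ with conditional probability at least $1/2$ once $d$ is large. Hence $P(\|W\|_\infty\le4t)\ge\theta^d/2$.

Let $V$ have the law of $W$ given $\|W\|_\infty\le4t$. By \eqref{eq:cap}, we may take $L=4t$ and $p=2\Gamma^2(\theta\Gamma)^{-d}$ in Lemma~\ref{lem:lower}. For large $d$ we have $p\le1/(4\Gamma_0^d)$. Case (ii) gives the result, with $\varepsilon_0=\kappa\min\{1/(32t),\eta^2/75\}^2$.

(b) Here $K=\sqrt d$. Lemma~\ref{lem:track} with $\varepsilon=1/d$ gives $\Cost(N,0)\le1/d$ for all $N\ge\Gamma_1^d$ once $d$ is large.
\end{proof}

\subsection{Theorem~\ref{thm:lip}}

\begin{proof}
\textbf{Lower bound.} Fix a Lipschitz function $\psi$ on $[0,1]^q$ that vanishes on the boundary, with $\int\psi=0$ and $\int\psi^2=1$. Divide $[0,1]^q$ into $\ell^q$ equal cubes, where $\ell=\lceil(2\eta^{-2}\log N)^{1/q}\rceil$. On the cube with lower corner $x_j$, let $V(x)=\pm\psi(\ell(x-x_j))$, with independent fair signs.

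Then $V$ is $\ell^{-q/2}$ times a sum of orthonormal functions with random signs. The inequalities of Hoeffding and Bessel give
\[
P\big(|\langle V,u\rangle|>\eta\|u\|\big)\le2\exp(-\eta^2\ell^q/2)\le2/N.
\]
Take $p=2/N$, $L=\|\psi\|_\infty$ and $r=1/\{\ell\,\mathrm{Lip}(\psi)\}$, so that $\frac12+sV$ is $1$-Lipschitz for $s\le r$. Since $r\to0$ and $LNpr^5=2Lr^5\to0$, case (i) of Lemma~\ref{lem:lower} applies for large $N$. Thus $\Cost(N,0)\ge\kappa r^2\ge(\log N)^{-2/q}/C$.

\textbf{Upper bound without a holdout set.} For $r\le1$, the $1$-Lipschitz scores on $[0,1]^q$ have a uniform $r$-net of size $M\le\exp(Cr^{-q})$ \citep{kt59}. Choose $r\asymp(\log N)^{-1/q}$ such that $M\le N^{1/4}$. Use epochs of $n=\lfloor Nr\rfloor$ patients. Give each of the first $n'=\lceil nr^2\rceil$ patients in an epoch a uniformly chosen member of the net. For the rest of the epoch use a member $\hat\rho$ minimising
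\[
T(\rho)=\frac{M}{n'}\sum_iY_i\,1\{\rho_i=\rho\},
\]
where the sum is over those $n'$ patients.

Up to a term not depending on $\rho$, the mean of $T(\rho)$ is the average $\bar c(\rho)$ of $c_i(\rho)$ over these patients. Its variance is at most $M/n'$. Hence $Z=\max_\rho|T(\rho)-\E T(\rho)|$ satisfies $\E Z\le M/\sqrt{n'}\le r^2$ for large $N$.

Some member of the net is within $2r$ of every $f_i$ in the epoch, so $\bar c(\hat\rho)\le r^2+2Z$. It follows that $\|\hat\rho-f_i\|^2\le(r^2+2Z)/k_l$ for at least one $i$, and so $\|\hat\rho-f_i\|^2\le C(r^2+Z)$ throughout the epoch. The expected cost of the epoch is at most $n'+Cnr^2\le Cnr^2$, as required.

\textbf{Upper bound with a holdout set.} Histograms with $d\le C\varepsilon^{-q/2}$ cells approximate every $f_i$ to within $\sqrt\varepsilon$. Apply Lemma~\ref{lem:holdout} with $\pi=\varepsilon=CN^{-2/(5+q)}$.
\end{proof}

\subsection{Corollary~\ref{cor:query}}

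\begin{proof}
The squared answers are costs with $k_l=1$ and $k_u=\lambda^2$, for which \eqref{eq:gamma} gives the stated $\Gamma$. For the upper bound, run Algorithm~\ref{alg} with $b=0$, $r=1$ and no clipping. Decide each comparison by querying $\rho^{(1)}$ and $\rho^{(2)}$, the larger answer losing. By \eqref{eq:identity} no comparison is wrong, so the proof of Lemma~\ref{lem:step} gives an error of at most $1/8$ after at most $2Q$ queries.

For the lower bound, draw $f$ uniformly from the unit sphere. Let the squared answer at $x$ be the permitted value nearest to $(1+\eta)(\|x\|^2+1)$. As in \eqref{eq:hidden}, it equals this reference value unless $|\langle x,f\rangle|>\eta\|x\|$. By \eqref{eq:cap}, an algorithm making $M$ queries behaves differently from its run on the reference values with probability at most $M\Gamma^{1-d}$. The output of the reference run is independent of $f$, so it is within $1/8$ of $f$ with probability at most $1/2$. Success with probability $3/4$ therefore requires $M\ge\Gamma^{d-1}/4$.
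\end{proof}

\end{document}
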